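# Randomized Compressed Matrix Multiplication in Any Fast Orthonormal Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the cost of multiplying two real $N\times N$ matrices $A$ and $B$ when the product is compressible, but not necessarily in the standard basis. For $0\le\beta\le1$, let $\omega(\beta)$ be the exponent of multiplying an $N\times N$ matrix by an $N\times N^\beta$ matrix. Our main result is a randomized algorithm that uses $O(N^{\omega(\beta)+\epsilon})$ real arithmetic operations and returns an unbiased estimate of $AB$ with variance at most $\|AB\|_F^2/N^{1+\beta}$ in every unit direction.

As a consequence, we obtain near-best Frobenius approximations of $AB$ in three general models: any linear space of dimension $N^{1+\beta}$, sums of $N^{1+\beta}$ elements of any orthonormal basis of matrices, and matrices of rank $N^\beta$ after any orthogonal change of the $N^2$ coordinates. Each bit of accuracy costs $O(N^{\omega(\beta)+\epsilon})$ operations and polylogarithmically many applications of the relevant projection or transform. When these maps take $N^{2+o(1)}$ operations, current bounds give essentially quadratic cost up to $N^{3/2}$ degrees of freedom. To our knowledge, earlier methods for general structure reached about $N$. The exponent cannot be lowered without speeding up rectangular multiplication.

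*Key words:* matrix multiplication, compressed sensing, randomized algorithms, approximation algorithms, computational complexity

## 1 Introduction

Two arbitrary $N\times N$ matrices can be multiplied with $O(N^{9/4+\epsilon})$ operations [20], while reading them takes only $O(N^2)$. The gap closes when one of the three dimensions is short. With $\omega(\beta)$ as above, the current bound is the following (see [23, Corollary 1.2], and also [2]).

**Theorem 1** *We have $\omega(\beta)=2$ for $0\le\beta\le 1/2$, and $\omega(\beta)\le 1+\beta+\frac1{4\beta}$ for $1/2\le\beta\le1$.*

Iwen and Spencer [15] used compressed sensing to carry bounds of this kind over to square products. They treated products in which each column has about $N^\beta$ significant entries followed by an exponentially decaying tail. Sparsity in the standard basis is now well understood. A product with $N^{1+\beta}$ nonzero entries can be computed with $O(N^{\omega(\beta)+\epsilon})$ operations, either with randomness [1,5] or without it [10]. Bringmann, Fischer and Nakos [7] approximate the largest entries of an arbitrary product at the same cost.

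Compressed sensing does not depend on the basis in which a signal is sparse, but these algorithms do. They use the fact that the significant entries lie in rows and columns, only a few of which can be crowded. They extend to fast transforms of the form $C\mapsto\Psi_1C\Psi_2^T$. As far as we know, they do not extend to a general basis or subspace of the $N^2$-dimensional space of matrices.

Two known methods do apply to a general structure with $K$ degrees of freedom.

- Pagh's sketch [21] estimates $AB$ with variance $O(\|AB\|_F^2/K)$ using $\tilde O(N^2+NK)$ operations. See [4] for its analysis in arbitrary directions and [22] for a recent alternative.
- One can access $AB$ only through matrix–vector products. About $\sqrt K$ of these are sufficient, and in general necessary, to approximate a matrix from a $K$-dimensional linear space [3]. A budget of $N^{\omega(\beta)}$ operations pays for $N^\beta$ such products, and hence for $K\approx N^{2\beta}$.

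With the bounds of Theorem 1, both methods stop at $K\approx N$ in quadratic time.

In this paper we show that the value $K=N^{1+\beta}$ does not depend on the standard basis. Theorem 5 gives a randomized estimate of an arbitrary real product, computed with $O(N^{\omega(\beta)+\epsilon})$ operations, whose variance in every unit direction is at most $\|AB\|_F^2/N^{1+\beta}$. Theorem 9 uses it to recover products that are close to a subspace, or close to sparse or low-rank matrices in an arbitrary orthonormal basis. We assume a fast routine for the projection or the change of basis.

The estimate starts from the idea behind Hutch++ [18], which is to remove a low-rank part exactly and sample what remains. We apply this idea at every scale. Removing rank $K/n$ from an $n\times n$ product is just enough to allow hashing it to half its size. The hashed matrix is again a product, with smaller factors, so we can afford to remove twice the rank from it. All the resulting rectangular products have about $K$ outputs. The same range of shapes appears in [1,10], where it comes from counting crowded columns.

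## 2 Preliminaries

All matrices are real. We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and use $\|\cdot\|$ for the Frobenius or Euclidean norm. The operator norm is $\|\cdot\|_{\rm op}$. All projectors are orthogonal. A linear map $\Psi$ on $\mathbb R^{N\times N}$ is *orthogonal* if it preserves $\|\cdot\|$.

We count exact arithmetic operations, comparisons and random draws at unit cost. Random draws are uniform over finite sets, except for Gaussian draws in one cited subroutine. The parameters $\beta$ and $\epsilon$ are fixed, and $N$ is sufficiently large.

Let $\omega(a,b,c)$ be the exponent of multiplying an $N^a\times N^b$ matrix by an $N^b\times N^c$ matrix, so that $\omega(\beta)=\omega(1,1,\beta)$. This function is symmetric, nondecreasing, homogeneous, convex and continuous [17]. The next lemma collects the costs we need (compare [5, Corollary 2.6]).

**Lemma 2** *Suppose that $n,r=O(N)$ and $nr\le N^{1+\beta}\log^{O(1)}N$. Then $O(N^{\omega(\beta)+\epsilon})$ operations suffice for any matrix product whose three dimensions are $O(N)$, $n$ and $r$, in some order. If also $r=O(n)$, they suffice to select a column basis $Y$ from an $n\times r$ matrix and to compute $(Y^TY)^{-1}$.*

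*Proof.* After splitting into polylogarithmically many blocks and padding, the dimensions are $N$, $N^a$ and $N^{1+\beta-a}$ for some $a\in[\beta,1]$. The pair $(a,1+\beta-a)$ is a convex combination of $(1,\beta)$ and $(\beta,1)$. Therefore
$$\omega(1,a,1+\beta-a)\le\omega(\beta).\tag{1}$$
Rounding the exponents up to a fine finite grid makes the bound uniform in $a$.

For the second claim, form the $r\times r$ Gram matrix, which has the same kernel as the given matrix. Fast elimination [14] finds a column basis of it, and inverts the corresponding principal submatrix, with $O(r^{\omega(1)+\epsilon/2})$ operations. With $a=(1+\beta)/2$ we have $r\le N^a\log^{O(1)}N$, and $a\,\omega(1)=\omega(a,a,a)\le\omega(1,a,a)\le\omega(\beta)$. □

### 2.1 Two Sketches

A $d\times n$ *hash matrix* [8] has independent columns, each containing a single nonzero entry. That entry is a uniform sign and lies in a uniformly chosen row. The following calculations are standard.

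**Lemma 3** *Let $H$ and $G$ be independent $d\times n$ hash matrices, and let $M,R,X$ be fixed $n\times n$ matrices. Put $\delta(R,X)=\langle HRG^T,HXG^T\rangle-\langle R,X\rangle$. Then $\mathbb E H^TH=I$, $\mathbb E\,\delta(R,X)=0$, and*
$$\mathbb E\langle H^TH-I,M\rangle^2\le\frac2d\|M\|^2,\tag{2}$$
$$\mathbb E\,\delta(R,X)^2\le\frac2d\left(\|XR^T\|^2+\|R^TX\|^2\right)+\frac4{d^2}\|R\|^2\|X\|^2,\tag{3}$$
$$\mathbb E\,\|HRG^T\|^2\|HXG^T\|^2\le\left(1+\frac2d\right)^2\|R\|^2\|X\|^2.\tag{4}$$

*Proof.* Let $S=H^TH-I$ and $S'=G^TG-I$. The diagonal of $S$ is zero. Its entries above the diagonal are uncorrelated, with mean zero and variance $1/d$. Hence $\mathbb E\langle S,M\rangle^2=d^{-1}\sum_{i<j}(M_{ij}+M_{ji})^2$, which gives (2).

Next, expand
$$\delta(R,X)=\langle S,XR^T\rangle+\langle S',R^TX\rangle+\langle S,XS'R^T\rangle.$$
These three terms have mean zero and are uncorrelated. Equation (2) bounds the second moments of the first two, and bounds that of the third by $(2/d)\,\mathbb E\|XS'R^T\|^2$. Each entry of $XS'R^T$ equals $\langle S',xy^T\rangle$ for a row $x$ of $X$ and a row $y$ of $R$. Another use of (2) gives $\mathbb E\|XS'R^T\|^2\le(2/d)\|X\|^2\|R\|^2$, which proves (3).

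Finally, the left side of (4) is $\|R\|^2\|X\|^2+\mathbb E\,\delta(R,R)\delta(X,X)$. By (3), $\mathbb E\,\delta(R,R)^2\le(4/d+4/d^2)\|R\|^4$, and similarly for $X$. Now apply the Cauchy–Schwarz inequality. □

The second sketch is the randomized range finder [11]. We need only one property of it.

**Lemma 4** *Let $C$ be an $n\times n$ matrix, let $\Omega$ be an $n\times r$ matrix of independent uniform signs, and let $Q$ be the projector onto the column span of $C\Omega$. For every fixed $x\in\mathbb R^n$,*
$$\mathbb E\|(I-Q)Cx\|^2\le\frac2r\|C\|^2\|x\|^2.$$

*Proof.* The vector $C\Omega\Omega^Tx/r$ lies in the range of $Q$. Hence $\|(I-Q)Cx\|\le\|C(\Omega\Omega^T/r-I)x\|$. The matrix $\Omega\Omega^T/r-I$ is the average of $r$ independent copies of $H^TH-I$, where $H$ is a $1\times n$ hash matrix. Apply (2) with $M=cx^T$ for each row $c$ of $C$, and sum. □

## 3 Estimating Matrix Products

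Call a random matrix $Z$ a *$K$-estimate* of $C$ if $\mathbb EZ=C$ and
$$\mathbb E\langle Z-C,X\rangle^2\le\frac{\|C\|^2\|X\|^2}{K}\qquad\text{for every fixed matrix }X.\tag{5}$$
The average of $t$ independent $K$-estimates is a $tK$-estimate. If $\Psi$ is orthogonal, then $\Psi(Z)$ is a $K$-estimate of $\Psi(C)$.

**Theorem 5** *Fix $\beta\in[0,1]$ and $\epsilon>0$. Let $A$ be $N\times p$ and $B$ be $p\times N$, with $p\le2N$. An $N^{1+\beta}$-estimate of $AB$ can be generated with $O(N^{\omega(\beta)+\epsilon})$ operations.*

*Proof.* Fix $K=N^{1+\beta}$ throughout. We describe a recursive procedure whose input is a pair $(A,B)$ with an $n\times n$ product $C=AB$. Initially $n=N$.

1. If $n^2\le K$, compute and return $AB$.

2. Otherwise put $r=\lceil K/n\rceil\le n$ and draw independent $n\times r$ sign matrices $\Omega$ and $\Omega'$. Let $Q$ and $Q'$ be the projectors onto the column spans of $C\Omega$ and $C^T\Omega'$, and define
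$$R=(I-Q)C(I-Q').$$
Without forming $C$ or $R$, write $C-R=FF'$, where $F$ has at most $2r$ columns.

3. Put $d=\lceil n/2\rceil$ and draw independent $d\times n$ hash matrices $H$ and $G$. Call the procedure on the pair
$$H\begin{pmatrix}A&-F\end{pmatrix},\qquad\begin{pmatrix}B\\F'\end{pmatrix}G^T,$$
whose product is $HRG^T$. Let $Z'$ be the result.

4. Return $Z=FF'+H^TZ'G$.

*Cost.* Let $Y$ and $Y'$ be column bases of $C\Omega$ and $C^T\Omega'$. Since $C-R=QC+(I-Q)CQ'$, in step 2 we may take
$$F=\begin{pmatrix}Y&(I-Q)CY'(Y'^TY')^{-1}\end{pmatrix},\qquad F'=\begin{pmatrix}(Y^TY)^{-1}Y^TC\\Y'^T\end{pmatrix}.$$
Here $Q$ is applied as $Y(Y^TY)^{-1}Y^T$, and $C$ is applied through its two factors.

The recursion has at most $L=\lceil\log_2N\rceil$ levels before it reaches step 1. At level $j$ we have $n=\lceil N/2^j\rceil$, and the inner dimension grows by at most $2r\le2n$. Thus the inner dimension is always $O(N)$. Also $nr\le2K$. Step 1, step 2 and the product $FF'$ therefore consist of a bounded number of tasks covered by Lemma 2. The multiplications by hash matrices take $O(N^2)$ operations. The total cost is $O(N^{\omega(\beta)+\epsilon})$.

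*Variance.* We prove by induction on $n$ that $\mathbb EZ=C$ and
$$\mathbb E\langle Z-C,X\rangle^2\le v(n)\|C\|^2\|X\|^2,$$
where $v(n)=0$ if $n^2\le K$, and otherwise
$$v(n)=\frac{32}K+\left(1+\frac2d\right)^2v(d).\tag{6}$$

The case $n^2\le K$ is clear, so suppose $n^2>K$. We always have $\|R\|\le\|C\|$. For a fixed vector $x$, condition on $Q'$ and apply Lemma 4 to $(I-Q')x$. This gives $\mathbb E\|Rx\|^2\le(2/r)\|C\|^2\|x\|^2$. Conditioning on $Q$ instead gives the same bound for $R^Tx$. Summing over the rows or the columns of $X$, we get
$$\mathbb E\|XR^T\|^2\le\frac2r\|C\|^2\|X\|^2,\qquad\mathbb E\|R^TX\|^2\le\frac2r\|C\|^2\|X\|^2.\tag{7}$$

By step 4,
$$\langle Z-C,X\rangle=\delta(R,X)+\langle Z'-HRG^T,\,HXG^T\rangle.$$
The first term has mean zero given $R$. By induction, the second has mean zero given $R$, $H$ and $G$. So $Z$ is unbiased and the two terms are uncorrelated.

By (3) and (7), the second moment of the first term is at most
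$$\left(\frac8{dr}+\frac4{d^2}\right)\|C\|^2\|X\|^2\le\frac{32}K\|C\|^2\|X\|^2,$$
because $d\ge n/2$, $nr\ge K$ and $n^2>K$. By induction and (4), the second moment of the second term is at most
$$v(d)\,\mathbb E\,\|HRG^T\|^2\|HXG^T\|^2\le v(d)\left(1+\frac2d\right)^2\|C\|^2\|X\|^2.$$
This completes the induction.

In (6), $v(d)$ vanishes unless $d>\sqrt K\ge\sqrt N$. Hence
$$v(N)\le\frac{32L}K\left(1+\frac2{\sqrt N}\right)^{2L}=O\!\left(\frac{\log N}K\right).$$
The average of $O(\log N)$ independent runs is therefore a $K$-estimate. □

## 4 Approximating Structured Products

We now turn estimates into approximations. We have only the second-moment bound (5), and the error of a single estimate can be large in operator norm. The next two lemmas overcome this by using several independent estimates. The first is the usual median trick for vectors (see [13]).

**Lemma 6** *Let $P$ be the projector onto a $d$-dimensional space of $N\times N$ matrices. Given $P(Z)$ for $O(\log N)$ independent $K$-estimates $Z$ of $M$, one can select one that is within $6\sqrt{d/K}\,\|M\|$ of $P(M)$ with probability at least $1-N^{-5}$. The selection uses only their pairwise distances.*

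*Proof.* Summing (5) over an orthonormal basis of the space gives $\mathbb E\|P(Z-M)\|^2\le(d/K)\|M\|^2$. Put $\rho=2\sqrt{d/K}\,\|M\|$. Each sample $P(Z)$ is within $\rho$ of $P(M)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the samples are this close with probability at least $1-N^{-5}$.

Select the sample that is the center of the smallest ball containing more than half of the samples. On the event just described, this ball has radius at most $2\rho$ and contains a sample within $\rho$ of $P(M)$. Its center is then within $3\rho$ of $P(M)$. □

The second lemma finds the leading singular directions of $M$. It is a power method with a fresh estimate at each step, as in [12]. We analyze it with a Schatten-norm potential, a device also used in robust statistics [9].

**Lemma 7** *Let $m=O(N^\beta)$ be a positive integer, let $J=\lceil\log_2N\rceil$, and suppose that $K\ge72JNm$. From $O(\log^3N)$ independent $K$-estimates of an $N\times N$ matrix $M$, and with $O(N^{\omega(\beta)+\epsilon})$ further operations, one can find a projector $\Pi$ on $\mathbb R^N$ of rank $O(m\log^2N)$ such that*
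$$\|(I-\Pi)M\|_{\rm op}^2\le\|M\|^2/m$$
*with probability at least $1-N^{-5}$.*

*Proof.* Start with $\Pi=0$ and repeat the following round $t=\lceil J\log_2m+5\log_2N\rceil$ times.

Draw $J$ fresh estimates $Z_1,\dots,Z_J$. Put $Y_i=(I-\Pi)Z_i$ for odd $i$, and $Y_i=Z_i^T(I-\Pi)$ for even $i$. Draw an $N\times r$ sign matrix $\Omega$ with $r=288m$. Let $\Pi'$ be the projector onto the column span of $Y_1\cdots Y_J\Omega$, and replace $\Pi$ by $\Pi+\Pi'$. This sum is a projector because the two ranges are orthogonal.

We store $\Pi$ through a basis of its range and evaluate the product from right to left. Lemma 2 then gives the stated cost, and the bound on the rank is immediate.

For the analysis we may assume $\|M\|=1$. At the start of a round, define
$$\Gamma=(I-\Pi)MM^T(I-\Pi),\qquad s=\|\Gamma\|_{\rm op},\qquad\Phi=\operatorname{tr}\Gamma^J.$$
Then $\operatorname{tr}\Gamma\le1$ and $s^J\le\Phi\le1$. The quantity $s=\|(I-\Pi)M\|_{\rm op}^2$ never increases. We claim that if $s>1/m$, then the expected value of $\Phi$ after the round is at most $\Phi/2$.

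Condition on the earlier rounds. Let $M_i=\mathbb EY_i$, and put $\widehat W_j=Y_1\cdots Y_j$ and $W_j=M_1\cdots M_j$, with $\widehat W_0=W_0=I$. A product of $j$ consecutive matrices $M_i$ has squared norm $\operatorname{tr}\Gamma^j$. By Hölder's inequality, for $0\le j\le J$,
$$\operatorname{tr}\Gamma^j\le b_j:=N^{1-j/J}\Phi^{j/J}.$$
Observe that $b_{i-1}b_{j-i}=Nb_{j-1}$ and $b_{j-1}=(N/\Phi)^{1/J}b_j\le2mb_j$.

The terms of the sum
$$\widehat W_j-W_j=\sum_{i=1}^j\widehat W_{i-1}(Y_i-M_i)M_{i+1}\cdots M_j$$
are martingale differences. Applying (5) to each entry gives $\mathbb E\|X(Y_i-M_i)X'\|^2\le\|X\|^2\|X'\|^2/K$ for fixed $X$ and $X'$. Suppose that $\mathbb E\|\widehat W_i\|^2\le2b_i$ for all $i<j$, as is true for $i=0$. Then
$$\mathbb E\|\widehat W_j-W_j\|^2\le\frac1K\sum_{i=1}^j2b_{i-1}b_{j-i}\le\frac{4JNm}K\,b_j\le\frac{b_j}{18}.$$
Since $\mathbb E\widehat W_j=W_j$, it follows that $\mathbb E\|\widehat W_j\|^2\le2b_j$, and the induction continues. Writing $\widehat W=\widehat W_J$ and $W=W_J$, we conclude that
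$$\mathbb E\|\widehat W-W\|^2\le\Phi/18,\qquad\mathbb E\|\widehat W\|^2\le2\Phi.\tag{8}$$

We have $WW^T=\Gamma^J$. Let $\Theta$ project onto the right singular vectors of $W$ that correspond to eigenvalues of $\Gamma$ of size at least $s/4$. Its rank is at most $4/s<4m$, and
$$\|W(I-\Theta)\|^2\le N(s/4)^J\le\Phi/N\le\Phi/18.$$
Apply Lemma 4 to $\widehat W$ and an orthonormal basis of the range of $\Theta$. By (8),
$$\mathbb E\|(I-\Pi')\widehat W\Theta\|^2\le\frac2r\cdot4m\cdot2\Phi=\frac{\Phi}{18}.$$
Since $W=\widehat W\Theta+(W-\widehat W)\Theta+W(I-\Theta)$, these bounds give
$$\mathbb E\|(I-\Pi')W\|^2\le3\cdot\frac{3\Phi}{18}=\frac\Phi2.$$

After the round, $\Gamma$ is replaced by $(I-\Pi')\Gamma(I-\Pi')$. Choose an orthonormal basis of the range of $I-\Pi'$ consisting of eigenvectors $u$ of this matrix. By Jensen's inequality, the new potential is
$$\sum_u(u^T\Gamma u)^J\le\sum_uu^T\Gamma^Ju=\|(I-\Pi')W\|^2.$$
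This proves the claim.

Because $s$ never increases, the claim shows that $\mathbb E[\Phi\,\mathbf 1_{s>1/m}]\le2^{-t}$ after $t$ rounds. On the event $s>1/m$ we have $\Phi>m^{-J}$. This event therefore has probability at most $m^J2^{-t}\le N^{-5}$. □

The last lemma is the projection step of iterative hard thresholding [6] and its low-rank analogue [16]. Distances are taken in the Frobenius norm.

**Lemma 8** *Let $\mathcal F$ be a nonempty closed set of matrices, let $\sigma=\operatorname{dist}(C,\mathcal F)$, and let $\zeta,\gamma\ge0$. Suppose that $|\langle W-C,D\rangle|\le\zeta\|D\|$ for every difference $D$ of two members of $\mathcal F$. If $U\in\mathcal F$ and $\|W-U\|^2\le(1+\gamma^2)\operatorname{dist}(W,\mathcal F)^2$, then*
$$\|C-U\|\le\sigma+2\zeta+\gamma\left(\|W-C\|+\sigma\right).$$

*Proof.* Let $U^*\in\mathcal F$ be nearest to $C$. Put $e=\|C-U\|$ and $b=\|W-U^*\|\le\|W-C\|+\sigma$. Then
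$$\gamma^2b^2\ge\|W-U\|^2-\|W-U^*\|^2=e^2-\sigma^2+2\langle W-C,U^*-U\rangle\ge e^2-\sigma^2-2\zeta(e+\sigma).$$
Thus $(e-\zeta)^2\le(\sigma+\zeta)^2+\gamma^2b^2$, and the result follows. □

For low-rank projection we use [19, Theorem 1] in the following form. Let $W$ be $N\times N$, let $\Omega$ be an $N\times k$ Gaussian matrix, and let $\ell=\Theta(\xi^{-1}\log N)$. With probability at least $99/100$, projecting $W$ onto the column span of $(WW^T)^\ell W\Omega$ gives a Frobenius error at most $1+\xi$ times that of the best rank-$k$ approximation.

**Theorem 9** *Fix $\beta\in[0,1]$ and $\epsilon,\eta\in(0,1]$. Let $\mathcal F$ be one of the following sets of real $N\times N$ matrices:*

*(a) a linear space of dimension at most $N^{1+\beta}$;*

*(b) the set of $C$ such that $\Psi(C)$ has at most $N^{1+\beta}$ nonzero entries;*

*(c) the set of $C$ such that $\Psi(C)$ has rank at most $N^\beta$.*

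*Here $\Psi$ is any orthogonal map on $\mathbb R^{N\times N}$. Suppose that a given routine uses $T$ operations to apply the projector onto $\mathcal F$ in case (a), or to apply $\Psi$ or $\Psi^{-1}$ in cases (b) and (c). Then, for all $N\times N$ matrices $A,B$ and every integer $1\le q\le N$, a randomized algorithm using*
$$O\!\left(q\left(N^{\omega(\beta)+\epsilon}+T\log^{O(1)}N\right)\right)$$
*operations returns $U\in\mathcal F$ such that, with probability at least $1-1/N$,*
$$\|AB-U\|\le(1+\eta)\operatorname{dist}(AB,\mathcal F)+2^{-q}\|AB\|.$$

*Proof.* Let $C=AB$, $\sigma=\operatorname{dist}(C,\mathcal F)$ and $\theta=\eta/10$. We start with $U=0$ and update $U$ a total of $q$ times.

Given $U\in\mathcal F$, put $M=C-U$ and $e=\|M\|\ge\sigma$. The residual is a product with inner dimension $2N$:
$$M=\begin{pmatrix}A&-U\end{pmatrix}\begin{pmatrix}B\\I\end{pmatrix}.$$
Let $K=cN^{1+\beta}\log^2N$, where $c$ is a sufficiently large constant depending on $\eta$. By Theorem 5 and averaging, we can draw polylogarithmically many independent $K$-estimates of $M$ within the budget for one update. In cases (b) and (c) we apply $\Psi$ to these estimates and to $U$, and we apply $\Psi^{-1}$ to the updated matrix. We may therefore describe those cases as if $\Psi$ were the identity.

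In each case we construct a matrix $E$ such that $W=U+E$ satisfies
$$|\langle W-C,D\rangle|=|\langle E-M,D\rangle|\le\theta e\|D\|\tag{9}$$
for all differences $D$ of members of $\mathcal F$. We then project $W$ onto $\mathcal F$.

*Case (a).* Let $P$ be the projector onto $\mathcal F$. Lemma 6 gives $E\in\mathcal F$ with $\|E-P(M)\|\le\theta e$, which implies (9). The matrix $W$ is already in $\mathcal F$, and we take it as the update.

*Case (b).* Let $k=\lfloor N^{1+\beta}\rfloor$. Apply Lemma 6 with $d=1$ to each of the $N^2$ entries, using the same estimates for all of them. This gives $E$ with every entry of $E-M$ at most $6e/\sqrt K$ in magnitude. Since $D$ has at most $2k$ nonzero entries,
$$|\langle E-M,D\rangle|\le6\sqrt{2k/K}\;e\|D\|\le\theta e\|D\|.$$
The update keeps the $k$ entries of $W$ of largest magnitude, which is an exact projection.

*Case (c).* Let $k=\lfloor N^\beta\rfloor$ and $m=\lceil8k/\theta^2\rceil$. Lemma 7 gives $\Pi$ with $\|(I-\Pi)M\|_{\rm op}\le e/\sqrt m$. The matrices whose columns lie in the range of $\Pi$ form a space of dimension $O(Nm\log^2N)$. Its projector is $X\mapsto\Pi X$, whose cost is covered by Lemma 2. With fresh estimates, Lemma 6 gives $E$ with $\|E-\Pi M\|\le\theta e/2$. Since $D$ has rank at most $2k$,
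$$|\langle E-M,D\rangle|\le\frac{\theta e}2\|D\|+\frac e{\sqrt m}\sqrt{2k}\,\|D\|\le\theta e\|D\|.$$
Moreover,
$$\|W-C\|\le\|E-\Pi M\|+\|(I-\Pi)M\|\le2e.$$
Run the method of [19] on $W$ with $(1+\xi)^2\le1+\theta^2$. Repeat it $O(\log N)$ times and keep the result nearest to $W$. Lemma 2 covers the cost. With probability at least $1-N^{-5}$, the resulting update meets the hypothesis of Lemma 8 with $\gamma=\theta$.

Now apply Lemma 8 with $\zeta=\theta e$, taking $\gamma=0$ in cases (a) and (b) and $\gamma=\theta$ in case (c). The new error is at most
$$\sigma+2\theta e+3\theta e=\sigma+\frac\eta2e.$$
After $q$ updates, the error is at most
$$\frac\sigma{1-\eta/2}+2^{-q}\|C\|\le(1+\eta)\sigma+2^{-q}\|C\|.$$
Each update fails with probability at most $N^{-3}$, so a union bound finishes the proof. □

When $AB\in\mathcal F$, the first error term vanishes. For integer inputs we can then round, and Theorem 1 with $\beta=1/2$ gives the following.

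**Corollary 10** *Let $A$ and $B$ be $N\times N$ integer matrices with entries of magnitude $N^{O(1)}$. Suppose that $AB$ lies in a given linear space of dimension at most $N^{3/2}$, or that, for a given orthogonal $\Psi$, the matrix $\Psi(AB)$ has at most $N^{3/2}$ nonzero entries or rank at most $N^{1/2}$. If the projector, respectively $\Psi$ and $\Psi^{-1}$, can be applied with $N^{2+o(1)}$ operations, then a randomized algorithm computes $AB$ exactly with $O(N^{2+\epsilon})$ real arithmetic operations and with probability at least $1-1/N$.*

*Proof.* Take $q=O(\log N)$ with $2^{-q}\|AB\|<1/2$, and round each entry of $U$ by binary search. □

For example, the corollary applies in each of the following situations.

- The product is constant on the cells of a given partition of the $N^2$ positions into $N^{3/2}$ cells of arbitrary shape. The projector averages over each cell.
- The entries of the product, listed in any given order, have at most $N^{3/2}$ nonzero Haar or Walsh–Hadamard coefficients, where $N$ is a power of two. The locations of these coefficients need not be known.
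- The product is a sum of $\sqrt N$ Kronecker products of unknown $\sqrt N\times\sqrt N$ matrices, where $N$ is a square. Here $\Psi$ is the rearrangement of entries in [24].

## 5 Discussion

We have shown that a product with about $N^{1+\beta}$ degrees of freedom, in any of the three models of Theorem 9, can be approximated for essentially the cost of a rectangular product with that many outputs. Theorem 1 enters only through the numerical values in Corollary 10, so any better rectangular bound carries over directly.

A converse follows from the padding argument of [5]. Suppose that only the first $\lfloor N^\beta\rfloor$ rows of $A$ are nonzero. Then $AB$ lies in a fixed coordinate subspace of dimension at most $N^{1+\beta}$, has at most that many nonzero entries, and has rank at most $N^\beta$. A smaller exponent in any case of Theorem 9 would therefore give a randomized algorithm with that exponent for multiplying $N^\beta\times N$ by $N\times N$ integer matrices with polynomially bounded entries. The same holds for Theorem 5, by the proof of case (a). This is a worst-case statement, and particular structures may be easier.

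Our results have three limitations. Unlike the algorithms of [10,15], ours are randomized. We count exact real operations and have not analyzed bit complexity or numerical stability. Finally, Theorem 5 controls only second moments, so we do not claim Theorem 9 for an arbitrary nonlinear family equipped with a projection routine.

One need not know in advance whether the product is compressible. The norm $\|AB-U\|$ can be estimated within a constant factor, with high probability, by applying $AB-U$ to $O(\log N)$ random sign vectors. This takes $O(N^2\log N)$ operations. In cases (b) and (c), one can therefore increase $\beta$ in small steps until the error is acceptable.
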